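\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{Projection-based estimation of the probability of causation under unknown interference, with minimax rates for model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard estimators of how the probability of causation (PC) varies with covariates assume that nobody's outcome depends on anybody else's exposure. This is implausible for a contagious disease. We remove the assumption without using a network. Our main tool is an information inequality for data-dependent counts of caused cases. It shows that the minimax regret for selecting among $M$ working models has exact order $\min\{1,\sqrt{(1+K)\log M/n}\}$, where $K$ bounds the average sensitivity of an outcome to other people's exposures. If spillovers are monotone and the exposure rate is drawn at random, no such bound is needed and the order is the same as without interference. Under monotone spillovers and a fixed exposure rate, linear and nonlinear models separate. The moments defining a $d$-dimensional projection have minimax squared error of order $\sqrt{d/n}$, so any $d=o(n)$ is allowed. Yet there is a class with $\log M$ of order $n^{2/3}$, up to logarithms, that no estimator can learn.
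\end{abstract}

\section{Introduction}

When a person has been exposed and has fallen ill, the probability of causation (PC) is the chance that the illness would not have happened but for the exposure. It is used to assign responsibility in law and epidemiology (Lagakos and Mosteller, 1986; Tian and Pearl, 2000). For exposure $A$, outcome $Y$ and covariates $X$, it is usually written
\begin{equation}\label{eq:pc}
PC(x)=P(Y^0=0\mid Y=1,A=1,X=x).
\end{equation}

Cuellar and Kennedy (2020) proposed estimating the best approximation to this function within a working model, without assuming that the model is right. They applied the method to childhood diarrhea in Western Kenya, and left data-driven choice of the model as future work.

Their application raises a more basic difficulty. Diarrheal disease passes between children, so a child's outcome can depend on the water that other children drink. The legal question still makes sense: would this child have stayed well if \emph{her own} exposure had been removed? But $Y^0$ in \eqref{eq:pc} is no longer defined. Sample splitting no longer gives independent halves, and exponential concentration, on which model selection theory usually rests, fails.

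In this article we determine how well PC can be learned as a function of covariates when the interference is unknown. There are three main results.

\begin{enumerate}
\item We find the minimax regret for selecting among $M$ arbitrary working models, up to constants, in terms of the average sensitivity of outcomes to other people's exposures (Theorem \ref{thm:select}). If spillovers are monotone and the exposure rate is randomized, interference of any strength and range costs only a constant factor.
\item Under monotone spillovers we find the minimax rate for $d$-dimensional projections, for every $d\le n$ and for designs ranging from a fixed to a randomized exposure rate (Theorem \ref{thm:linear}).
\item With a fixed exposure rate, the sample size needed under monotone spillovers is linear in the dimension of a linear model. For a general class it is superlinear in $L=\log M$: it lies between $L^{3/2}/\log^2L$ and $L^2$, up to constants (Theorem \ref{thm:hard}). We do not close the gap between these two exponents.
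\end{enumerate}

Section \ref{sec:back} describes the motivating study and earlier work. Section \ref{sec:est} defines the target, derives the estimator and gives its properties. Section \ref{sec:hard} compares fixed and randomized exposure rates, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Background}\label{sec:back}

The Kenyan data come from a trial in which randomly chosen springs were protected from contamination (Kremer et al., 2011). Cuellar and Kennedy support the absence of interference by noting that protecting one spring appeared to have little effect on the water in others. That leaves open transmission between people, along a contact network that would be hard to record. We use the study only as motivation.

The effect of a unit's own exposure, with all other exposures held fixed, goes back to Halloran and Struchiner (1995). The closest work to ours is S\"avje et al.\ (2021), who estimate its average under unknown interference. They require that a vanishing fraction of pairs of units be affected by a common exposure, which fails as soon as one exposure can reach everybody. Li and Wager (2022) and Park and Wager (2026) study averages under network models. Kandiros et al.\ (2026) and Karwa and Airoldi (2026) give minimax theory for averages under network interference. Viviano (2025) learns targeting rules using information on each unit's neighbors and bounds on the degree.

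Choi (2017) uses monotonicity in place of a network to get one-sided bounds on a total attributable effect. Choi (2021) estimates regression contrasts of attributable effects with no assumptions on interference. Both compare with a world in which nobody is exposed, so they do not isolate a person's own exposure. We know of no published guarantee for learning PC over a rich class of functions with neither a network nor a limit on the reach of interference.

\section{Deriving an estimator for the probability of causation}\label{sec:est}

There are $n$ units with fixed covariates $X_i$ and fixed, unknown potential outcomes $y_i:\{0,1\}^n\to\{0,1\}$. Random potential outcomes that are independent of the design are covered by conditioning on them. Write $a^{j\to0}$ and $a^{j\to1}$ for the exposure vector $a$ with coordinate $j$ reset, and let
\[
f_i(a)=y_i(a^{i\to0}),\qquad \Delta_jf(a)=f(a^{j\to1})-f(a^{j\to0}).
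\]
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Identification}

We make four assumptions.

\begin{enumerate}
\item \textbf{Consistency}: $Y_i=y_i(A)$, where $A=(A_1,\dots,A_n)$.

Each outcome may depend on every exposure.

\item \textbf{Randomization}: $\theta$ is uniform on $[-\tau,\tau]$ for some $\tau\in[0,1]$. Given $\theta$, the $A_i$ are independent Bernoulli$(\pi_i)$ with $\operatorname{logit}\pi_i=\operatorname{logit}\pi(X_i)+\theta$.

The function $\pi$ is known and the data are $(\theta,A,Y)$. The case $\tau=0$ is the ordinary Bernoulli design. A positive $\tau$ randomizes the exposure rate, as in Hudgens and Halloran (2008), but once for the whole population. We call the design \emph{balanced} if $\pi\equiv1/2$.

\item \textbf{Positivity}: the odds $o_i=\pi_i/(1-\pi_i)$ satisfy $0<o_i\le\omega$, for some $\omega\ge1$.

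\item \textbf{Monotonicity}: $\Delta_iy_i\ge0$.

A person's own exposure never prevents her illness.
\end{enumerate}

Some results also assume \textbf{monotone spillovers}, meaning $\Delta_jy_i\ge0$ for all $i,j$. This holds, for example, if exposures can only create primary cases and disease spreads from those cases along an arbitrary fixed graph. It places no limit on how many people one exposure affects.

The unobserved indicator that unit $i$ is a case caused by its own exposure is
\[
C_i=A_i\{Y_i-f_i(A)\}.
\]

\subsection{Projection}

For a function $g$ of the covariates and fixed weights $w_i\in[0,1]$, define
\[
R(g)=\frac1n\sum_{i=1}^n w_iA_iY_i\{C_i-g(X_i)\}^2 .
\]
Given a class $\G$ of functions with values in $[0,1]$, the projection is the minimizer of $R$ over $\G$. It is the model we would fit if we were told which exposed cases were caused by their exposure. Like the $C_i$, it refers to the exposures that actually occurred. The \emph{regret} of an estimator $\tilde g$ is $R(\tilde g)-\min_{g\in\G}R(g)$.

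With iid units, no interference, $\tau=0$ and $w_i=w(X_i)$, we have
\[
\E R(g)=\E\big[w(X)\pi(X)\mu_1(X)\{PC(X)-g(X)\}^2\big]+\text{constant},
\]
where $\mu_1(x)=\E(Y\mid X=x,A=1)$. So $R$ corresponds to the criterion of Cuellar and Kennedy, weighted by the distribution of exposed cases.

\subsection{Proposed estimator}

Let $\hat C_i=A_iY_i-o_i(1-A_i)Y_i$. We take $\hat g$ to be a minimizer over $\G$ of
\[
\hat R(g)=\frac1n\sum_{i=1}^n w_i\{A_iY_i\,g(X_i)^2-2\hat C_i\,g(X_i)\}.
\]
This needs no network, outcome regression or sample splitting. Its accuracy depends on the errors
\begin{equation}\label{eq:eps}
\varepsilon_i=\hat C_i-C_i=\frac{A_i-\pi_i}{1-\pi_i}\,f_i(A).
\end{equation}

Each $\varepsilon_i$ has mean zero, because $f_i$ does not depend on $A_i$. Their averages, however, can have heavy tails. In a balanced design, take $f_i(a)=1\{\sum_{j\ne i}a_j\ge\lfloor n/2\rfloor\}$. If exactly $\lfloor n/2\rfloor$ units are exposed, which has probability at least $c/n$, then $n^{-1}\sum_i\varepsilon_i$ is of constant order. A union bound over exponentially many models is therefore useless.

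\subsection{Finite-sample properties}

Let $v_j=\pi_j(1-\pi_j)$, and define the average sensitivity
\[
s=\frac1n\sum_{i}\sum_{j\ne i}\E\big[v_j\{\Delta_jf_i(A)\}^2\big].
\]
This counts the exposures that are decisive for a typical unit at the realized assignment. That number can be far smaller than the number of exposures that could ever matter. Our first result replaces the union bound.

\begin{theorem}\label{thm:info}
Let $\hat h$ be any random vector in $[-1,1]^n$ that takes finitely many values. It may depend on $(\theta,A)$ and on the potential outcomes in any way. Then
\[
\Big|\E\,\frac1n\sum_{i=1}^n\hat h_i\varepsilon_i\Big|\le\sqrt{\frac{2\omega(1+s)\,I(\hat h;A\mid\theta)}{n}},
\]
where $I$ denotes conditional mutual information.
\end{theorem}

For $s=0$ this is a bound of the type proved by Russo and Zou (2016) and Xu and Raginsky (2017). Their arguments use exponential moment bounds, which fail here. The proof instead reveals the exposures in random order, and uses the identity behind Shapley values for variance (Owen, 2014).

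Under monotone spillovers, the design alone controls $s$. Write
\[
n_\tau=\max(\sqrt n,\,n\tau).
\]

\begin{lemma}\label{lem:mono}
Under monotone spillovers, $s\le\min\{\sqrt n/4,\,1/(2\tau)\}$. Hence $(1+s)/n\le3/(2n_\tau)$.
\end{lemma}

The lemma combines two standard facts, the influence bound for monotone functions and the Margulis--Russo formula (O'Donnell, 2014). Hu et al.\ (2022) give a causal reading of the latter.

\begin{corollary}\label{cor:ci}
Assume monotone spillovers. Fix $\alpha\in(0,1)$ and a set $\mathcal H$ of $M$ vectors in $[-1,1]^n$. With probability at least $1-\alpha$,
\[
\max_{h\in\mathcal H}\Big|\frac1n\sum_ih_i(\hat C_i-C_i)\Big|\le\sqrt{\frac{3\omega\log(2eM/\alpha)}{\alpha\,n_\tau}} .
\]
\end{corollary}

Take $\mathcal H$ to be the indicators of $M$ subgroups. The number of exposed cases in each is observed, so the corollary gives simultaneous intervals for the fraction of those cases that were caused by their exposure. An expert witness may then choose a reference class from this family after seeing the data.

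\subsection{Model selection}

\begin{theorem}\label{thm:select}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] If $|\G|\le M$, then
\[
\E\Big\{R(\hat g)-\min_{g\in\G}R(g)\Big\}\le\sqrt{\frac{8\omega(1+s)\log M}{n}} .
\]
Under monotone spillovers this is at most $\sqrt{12\,\omega\log M/n_\tau}$.
\item[(b)] Let the design be balanced, $w_i\equiv1$ and $K\ge0$. There are covariates and a class with $|\G|\le M$ such that every rule $\tilde g$ taking values in $\G$ satisfies
\[
\sup_{y:\,s\le K}\E\Big\{R(\tilde g)-\min_{g\in\G}R(g)\Big\}\ge c\min\Big\{1,\sqrt{\frac{(1+K)\log M}{n}}\Big\}.
\]
For $K=0$ this holds using only potential outcomes without interference.
\end{enumerate}
\end{theorem}

The regret of $\hat g$ never exceeds one, so $\hat g$ is minimax rate-optimal for every $K$ without knowing $K$. For fixed $\tau>0$, the minimax regret under arbitrary monotone spillovers has order $\min(1,\sqrt{\log M/n})$. This is also its order with no interference.

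Infinite classes are handled by covering. If $\G$ has a $\delta$-net of size $M$ for the distance $n^{-1}\sum_i|g(X_i)-g'(X_i)|$, then (a) holds with $4\omega\delta$ added. The bound therefore covers fitting and selection on the same data, for any class with controlled covering numbers.

\subsection{Example: Projecting onto a linear or logistic regression}

Let $w_i\equiv1$ and $X_i\in\mathbb R^d$, standardized so that $n^{-1}\sum_iX_iX_i^T=I_d$. A linear or logistic regression of $C_i$ on $X_i$ among exposed cases solves
\[
\frac1n\sum_iA_iY_iX_i\,g(X_i;\beta)=\psi,\qquad\text{where}\quad\psi=\frac1n\sum_iX_iC_i .
\]
Only $\psi$ is unobserved, and we estimate it by $\hat\psi=n^{-1}\sum_iX_i\hat C_i$.

\begin{theorem}\label{thm:linear}
Let $1\le d\le n$ and $r_n=\min\{\sqrt{d/n},\,d/(n\tau)\}$. Under monotone spillovers,
\[
\E\|\hat\psi-\psi\|^2\le\tfrac32\,\omega\,r_n .
\]
In the balanced design, there are standardized covariates for which every estimator $\tilde\psi$ has $\sup_y\E\|\tilde\psi-\psi\|^2\ge c\,r_n$. The supremum is over potential outcomes with monotone spillovers.
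\end{theorem}

In the linear case $\beta=\Sigma^{-1}\psi$ whenever the observed matrix $\Sigma=n^{-1}\sum_iA_iY_iX_iX_i^T$ is invertible. The error in $\beta$ thus lies between the error in $\psi$ and that error divided by $\lambda_{\min}(\Sigma)$.

If $\G$ consists of linear functions with values in $[0,1]$, then \eqref{eq:basic} below and Cauchy--Schwarz bound the regret of $\hat g$ by $2\|\hat\psi-\psi\|$. So linear models of any dimension $d=o(n)$ can be learned, even when $\tau=0$.

\section{Comparison: fixed vs.\ randomized exposure rate}\label{sec:hard}

For $\tau=0$ and monotone spillovers, Theorem \ref{thm:select} needs $\log M=o(\sqrt n)$, while Theorem \ref{thm:linear} needs only $d=o(n)$. With independent data, $\log M$ and $d$ play the same role. One might therefore expect $\log M=o(n)$ to be enough. It is not, for any estimator.

\begin{theorem}\label{thm:hard}
Let the design be balanced, $w_i\equiv1$ and $n\ge3$. There are covariates and a class $\G$ with
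\[
\log|\G|\le C\,n^{1/3}(n_\tau\log^2n)^{2/3}
\]
such that every estimator $\tilde g$, whether or not it takes values in $\G$, satisfies
\[
\sup_y\E\Big\{R(\tilde g)-\min_{g\in\G}R(g)\Big\}\ge c .
\]
The supremum is over potential outcomes with monotone spillovers.
\end{theorem}

At $\tau=0$ the class has $\log|\G|\le Cn^{2/3}\log^{4/3}n$. By Theorem \ref{thm:select}, the same class can be learned with regret $O(n^{-1/6}\log^{2/3}n)$ once $\tau=1$. More generally, every class with $\log M=o(n)$ can be learned if $\tau$ stays away from zero, and some such class cannot if $\tau\log^2n\to0$.

The proof builds a population in which each person's risk is driven by a group that happens to be unusually heavily exposed. Every exposure in that group raises the risk a little. This steady rise leaves room to add an oscillating term without breaking monotonicity, and the oscillation exactly imitates an effect of the person's own exposure. The groups involved change with the assignment, but for any typical assignment they have a short description.

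\section{Discussion}\label{sec:disc}

Projections of PC can be estimated, and working models can be selected, without knowing who interferes with whom. The price is set by the average sensitivity, and under monotone spillovers a randomized exposure rate keeps it bounded. With a fixed rate, the worst case favors prespecified linear projections over general model search by a polynomial factor in sample size.

The minimax statements in Theorems \ref{thm:select} and \ref{thm:linear} are sharp up to constants. For general classes with monotone spillovers and $\tau=0$, we locate the threshold for $\log M$ only between $n^{1/2}$ and $n^{2/3}\log^{4/3}n$.

Our target concerns a person's own exposure, in the population as it was actually exposed. It does not say what would happen if everyone's exposure were removed. We also took the exposure probabilities as known. Using estimated odds $\hat o_i$ changes each normalized weighted count by at most $n^{-1}\sum_i|\hat o_i-o_i|$, and we have not sought a second-order correction.

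\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Choi, D. (2017). Estimation of monotone treatment effects in network experiments. \emph{J. Amer. Statist. Assoc.} 112.

Choi, D. (2021). New estimands for experiments with strong interference. arXiv:2107.00248.

Cuellar, M. and Kennedy, E. H. (2020). A non-parametric projection-based estimator for the probability of causation, with application to water sanitation in Kenya. \emph{J. R. Statist. Soc. A} 183. arXiv:1810.00767.

de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12.

Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25.

Halloran, M. E. and Struchiner, C. J. (1995). Causal inference in infectious diseases. \emph{Epidemiology} 6.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. \emph{Biometrika} 109.

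Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{J. Amer. Statist. Assoc.} 103.

Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kremer, M., Leino, J., Miguel, E. and Zwane, A. P. (2011). Spring cleaning: rural health impacts, valuation, and property rights institutions. \emph{Q. J. Econ.} 126.

Lagakos, S. W. and Mosteller, F. (1986). Assigned shares in compensation for radiation-related cancers. \emph{Risk Anal.} 6.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Ann. Statist.} 50.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

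Owen, A. B. (2014). Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.} 2.

Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

S\"avje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \emph{Ann. Statist.} 49.

Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16.

Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. \emph{Ann. Math. Artif. Intell.} 28.

Viviano, D. (2025). Policy targeting under network interference. \emph{Rev. Econ. Stud.} 92.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.

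}

\section{Appendix}

Write $\E_\theta$ for expectation given $\theta$. Let $\chi_i=(A_i-\pi_i)/\sqrt{v_i}$, so that \eqref{eq:eps} reads $\varepsilon_i=\sqrt{o_i}\,\chi_if_i$. Given $\theta$, the products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis for functions of $A$. We write $f[S]=\E_\theta(f\chi_S)$ for the coefficients. Since $\sqrt{v_j}\,\Delta_jf=\sum_{S\ni j}f[S]\chi_{S\setminus j}$,
\begin{equation}\label{eq:fourier}
f[\{j\}]=\sqrt{v_j}\,\E_\theta\Delta_jf,\qquad
s_i(\theta):=\sum_jv_j\E_\theta(\Delta_jf_i)^2=\sum_S|S|\,f_i[S]^2 .
\end{equation}
Note that $s=n^{-1}\sum_i\E s_i(\theta)$.

In each lower bound we draw the potential outcomes from a prior, independently of $(\theta,A)$, and bound the supremum below by the prior average.

We also need a fact about the balanced design. The number $N$ exposed among $b$ given units is symmetric about $b/2$. As $|\pi_i-1/2|\le|\theta|/4$, its variance is at most $b/4+b^2\tau^2/48\le b_\tau^2/3$, where $b_\tau=\max(\sqrt b,b\tau)$. By Chebyshev's inequality and symmetry,
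\begin{equation}\label{eq:window}
P(0\le N-b/2\le b_\tau)\ge1/3 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:info}}

Condition on $\theta$ and let $h_i(a)=\E_\theta(\hat h_i\mid A=a)$. Because $f_i$ does not depend on $a_i$, Cauchy--Schwarz and \eqref{eq:fourier} give
\begin{equation}\label{eq:cs}
|\E_\theta(\hat h_i\chi_if_i)|=\Big|\sum_{S\not\ni i}f_i[S]\,h_i[S\cup i]\Big|\le\sqrt{\{1+s_i(\theta)\}\,\kappa_i},
\qquad \kappa_i=\sum_{S\ni i}\frac{h_i[S]^2}{|S|}.
\end{equation}
We show that $\sum_i\kappa_i\le2I_\theta(\hat h;A)$, where $I_\theta$ is mutual information at this value of $\theta$.

Fix an ordering of the units and let $P_i$ be the set of predecessors of $i$. Define
\[
\xi_i=\E_\theta(\chi_i\hat h_i\mid A_{P_i})=\sum_{S\subseteq P_i}h_i[S\cup i]\,\chi_S .
\]
Under a uniformly random ordering, $i$ comes last in a set $S\ni i$ with probability $1/|S|$. So $\kappa_i$ is the average of $\E_\theta\xi_i^2$ over orderings.

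Given $A_{P_i}$, let $Q_0$ and $Q_1$ be the laws of the whole vector $\hat h$ when $A_i=0$ and $A_i=1$. Let $t$ be their total variation distance. Then $\xi_i=\sqrt{v_i}\int\hat h_i\,d(Q_1-Q_0)$, so $\xi_i^2\le4v_it^2$. With $Q=\pi_iQ_1+(1-\pi_i)Q_0$, Pinsker's inequality gives
\[
\pi_i\mathrm{KL}(Q_1\|Q)+(1-\pi_i)\mathrm{KL}(Q_0\|Q)\ge2t^2\{\pi_i(1-\pi_i)^2+(1-\pi_i)\pi_i^2\}=2v_it^2 .
\]
The left side has mean $I_\theta(\hat h;A_i\mid A_{P_i})$. By the chain rule, for every ordering,
\[
\sum_i\E_\theta\xi_i^2\le2\sum_iI_\theta(\hat h;A_i\mid A_{P_i})=2I_\theta(\hat h;A).
\]
Averaging over orderings bounds $\sum_i\kappa_i$ as claimed. Finally, multiply \eqref{eq:cs} by $\sqrt{o_i}\le\sqrt\omega$, and apply Cauchy--Schwarz to the sum over $i$ and the expectation over $\theta$. \qed

\subsection{Proofs of Lemma \ref{lem:mono} and Corollary \ref{cor:ci}}

Under monotone spillovers $\Delta_jf_i\in\{0,1\}$. Bessel's inequality gives $\sum_jf_i[\{j\}]^2\le\operatorname{Var}_\theta f_i\le1/4$. Hence
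\[
s_i(\theta)=\sum_jv_j\E_\theta\Delta_jf_i=\sum_j\sqrt{v_j}\,f_i[\{j\}]\le\sqrt n/4 .
\]
Also $d\pi_j/d\theta=v_j$, so $s_i(\theta)=\frac{d}{d\theta}\E_\theta f_i$. Integrating over $[-\tau,\tau]$ gives
\begin{equation}\label{eq:russo}
\E s_i(\theta)\le1/(2\tau)\quad\text{for every }i.
\end{equation}
The last claim of the lemma follows because $n/n_\tau=\min(\sqrt n,1/\tau)\ge1$.

For the corollary, let $t$ be the stated bound and suppose it is exceeded with probability $p>0$. On that event let $\hat h$ be a maximizing vector, multiplied by the sign of its error. Otherwise let $\hat h=0$. The entropy of $\hat h$ is at most $p\log(2eM/p)$. Theorem \ref{thm:info} and Lemma \ref{lem:mono} give $tp\le\{3\omega p\log(2eM/p)/n_\tau\}^{1/2}$, that is,
\[
\alpha^{-1}\log(2eM/\alpha)\le p^{-1}\log(2eM/p).
\]
The right side is strictly decreasing in $p\in(0,1]$, so $p\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:select}}

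\textbf{(a)} Let $g^*$ minimize $R$ over $\G$. Up to a term free of $g$, the difference $\hat R(g)-R(g)$ equals $-2n^{-1}\sum_iw_ig(X_i)\varepsilon_i$. Since $\hat R(\hat g)\le\hat R(g^*)$,
\begin{equation}\label{eq:basic}
R(\hat g)-R(g^*)\le\frac2n\sum_iw_i\{\hat g(X_i)-g^*(X_i)\}\varepsilon_i .
\end{equation}
Apply Theorem \ref{thm:info} to the two vectors with entries $w_i\{2\hat g(X_i)-1\}$ and $w_i\{2g^*(X_i)-1\}$. Each has entropy at most $\log M$, which gives the first bound. Lemma \ref{lem:mono} gives the second. For the covering version, replace $\hat g$ and $g^*$ on the right of \eqref{eq:basic} by their nearest net points and use $|\varepsilon_i|\le\omega$.

\textbf{(b)} Put
\[
b=\min(n,\lfloor1+4K\rfloor),\quad m=\lfloor n/b\rfloor,\quad k=\min(m,\lfloor\log_2M\rfloor),\quad r=\lfloor m/k\rfloor .
\]
Form $k$ disjoint strata, each made of $r$ blocks of $b$ units, and set $y_i\equiv0$ for the remaining units. Let $\G$ be the $2^k$ binary functions that are constant on strata and zero elsewhere. For each block $B$ draw independent fair bits $\phi_B,\zeta_B$, and for $i\in B$ set
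\[
y_i(a)=\max\Big\{a_i,\ \Big(\phi_B+\zeta_B\sum_{j\in B\setminus i}a_j\Big)\bmod2\Big\}.
\]
Assumption 4 holds and $s\le(b-1)/4\le K$. If $K=0$ then $b=1$ and there is no interference.

Exposed units in $B$ are always cases. Unexposed units all show the bit $D_B=(\phi_B+\zeta_B\sum_{j\in B}A_j)\bmod2$, which is independent of $\zeta_B$. Exposed units have $f_i(A)=(D_B+\zeta_B)\bmod2$. They therefore share one value $C_B$ of $C_i$, and the $C_B$ are independent fair bits, independent of the data.

Let $N_B$ be the number exposed in $B$. Given the data, every $g\in\G$ has expected loss $\sum_BN_B/(2n)$. The best member of $\G$ follows the majority of the $C_i$ among the exposed in each stratum. So the expected regret of any rule is
\[
\frac1n\sum_{\text{strata}}\E\Big|\sum_{B\text{ in the stratum}}N_B(C_B-\tfrac12)\Big|
\ge\frac kn\cdot\frac{b\sqrt r}{4\sqrt2}\ge\frac1{8\sqrt2}\sqrt{\frac{kb}{n}} .
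\]
The first step uses Khintchine's inequality $\E|\sum_j\pm x_j|\ge\|x\|/\sqrt2$, then Jensen's inequality and $\E N_B=b/2$. The second uses $r\ge n/(4kb)$. Finally, $kb\ge c\min\{n,(1+K)\log M\}$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

\textbf{I) Upper bound.} The matrix $H$ with entries $X_i^TX_j/n$ is an orthogonal projection of rank $d$, and $n\|\hat\psi-\psi\|^2=\varepsilon^TH\varepsilon$. Since $\E_\theta\varepsilon_i^2\le\omega$, the diagonal terms contribute at most $\omega d$ in expectation.

The other terms are computed as in the analysis of leave-one-out errors (Devroye and Wagner, 1979). For $i\ne j$, condition on all exposures except $A_i$ and $A_j$. Then $f_i$ depends only on $A_j$, and $f_j$ only on $A_i$. Therefore
\[
B_{ij}:=\E_\theta(\varepsilon_i\varepsilon_j)=\sqrt{o_io_jv_iv_j}\;\E_\theta(\Delta_jf_i\,\Delta_if_j).
\]
Set $B_{ii}=0$. Monotone spillovers and \eqref{eq:fourier} give $0\le B_{ij}\le(\omega/2)f_i[\{j\}]$. By Bessel's inequality the Frobenius norm of $B$ is at most $\omega\sqrt n/4$. Thus $\operatorname{tr}(HB)\le\omega\sqrt{dn}/4$.

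For a unit vector $z$, apply $2xy\le x^2+y^2$ with $x=z_i\sqrt{v_j}\Delta_jf_i$ and $y=z_j\sqrt{v_i}\Delta_if_j$. This gives $z^TBz\le\omega\sum_iz_i^2s_i(\theta)$. Summing over an orthonormal basis for the range of $H$ and using \eqref{eq:russo}, we get $\E\operatorname{tr}(HB)\le\omega d/(2\tau)$. As $d/n\le r_n$, the upper bound follows.

\textbf{II) A lower bound in one stratum.} The construction is a Poisson version of the random monotone functions of Talagrand (1996). Take $b$ units and let $q=1/b_\tau\le1$. For each subset $T$ of these units, independently create a Poisson number of groups with member set $T$, with mean $q^{|T|-1}(1+q)^{-b/2}$.

Let $e_i(a)=0$ if $i$ belongs to a group whose other members are all unexposed, and $e_i(a)=1$ otherwise. Draw $J$ uniformly from $\{0,J_1\}$, where $J_1=\lceil q^{-1/2}\rceil$. Given $J$, draw independent bits $D_i$ with mean $(1+q)^{-J}$. Set
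\[
y_i(a)=e_i(a)\max(a_i,D_i).
\]
These outcomes have monotone spillovers, and $C_i=A_ie_i(A)(1-D_i)$. We show that every estimator of $F=\sum_iC_i$ has mean squared error at least $cb^2q$.

Condition on $(\theta,A)$ in the event \eqref{eq:window}. The number $Q$ of groups with no exposed member is Poisson with mean
\[
\lambda=q^{-1}(1+q)^{b/2-N}\in[1/(eq),\,1/q].
\]
Given $Q$, each such group contains each unexposed unit independently with probability $q/(1+q)$. So given $(Q,J)$, the unexposed outcomes are iid Bernoulli$\{(1+q)^{-(Q+J)}\}$.

An exposed unit is a case exactly when it is the only exposed member of no group. These events involve disjoint families of groups. The exposed outcomes are thus iid with mean $e^{-q\lambda}\ge1/e$, independently of $J$, $Q$ and the unexposed outcomes.

The Poisson mass function decreases beyond its mean, and $J_1\le4\sqrt\lambda$. Hence
\[
\sum_k\min\{P(Q=k),P(Q+J_1=k)\}\ge P(Q\ge\lambda+4\sqrt\lambda)\ge c .
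\]
The last bound is uniform over $\lambda\ge1/e$, by the central limit theorem for large $\lambda$ and positivity on compact sets. We can therefore couple the cases $J=0$ and $J=J_1$ so that the data agree on an event of probability at least $c$. This event can be taken independent of the exposed units' $e_i$ and $D_i$.

Under $J=0$ we have $F=0$. Under $J=J_1$,
\[
\E F\ge\frac b{2e}\{1-(1+q)^{-J_1}\}\ge\frac b{2e}\cdot\frac{qJ_1}{1+qJ_1}\ge\frac{b\sqrt q}{4e}.
\]
Since $x^2+(x-F)^2\ge F^2/2$ for every $x$, the claim follows from \eqref{eq:window}.

\textbf{III) Combining strata.} Split the units into $d$ nonempty strata of sizes $b_\ell\le2n/d$. In stratum $\ell$, let $X_i$ be $\sqrt{n/b_\ell}$ times the $\ell$th coordinate vector. These covariates are standardized, and $\psi_\ell=F_\ell/\sqrt{nb_\ell}$.

Use the prior of step II independently in each stratum. Given $(\theta,A)$, the other strata carry no information about $F_\ell$. The risk is therefore at least $c\sum_\ell(b_\ell/n)q_\ell$, and $q_\ell\ge r_n/2$. \qed

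\subsection{Proof of Theorem \ref{thm:hard}}

Take $X_i=i$ and $\eta=(n_\tau\log^2n/n)^{1/3}$. The required size bound is then $\log|\G|\le Cn\eta^2$.

If $\eta>1/4$, take $\G=\{0,1\}^n$ and $y_i(a)=\max(a_i,D_i)$ with independent fair bits $D_i$. Then $\min_\G R=0$, while every estimator has $\E R\ge1/8$. From now on assume $\eta\le1/4$, and put
\[
\rho=\frac1{\eta n_\tau}\in(0,1),\qquad D=\lceil4\eta^{-2}\log n\rceil,\qquad Z=1-\rho+\rho e^\eta .
\]

\textbf{I) Two monotone populations.} By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_n\in\{-1,1\}^D$ with $|u_i^Tu_j|\le\eta D$ for all $i\ne j$. Let $\Lambda$ be the even function of period $2$ with $\Lambda(t)=1-2t$ on $[0,1]$. It is $2$-Lipschitz, and $\Lambda(t-1)=-\Lambda(t)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. Let $T_1,T_2,\dots$ be independent groups, each containing each unit independently with probability $\rho$. As in the representation of max-stable processes (de Haan, 1984), define scores
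\[
V_k(a)=\eta S_k(a)-\log(\rho Z^{n/2}\Gamma_k),\qquad S_k(a)=\sum_{j\in T_k}a_j .
\]
Independently draw phases $\phi_k$ uniform on $(\mathbb Z/2D\mathbb Z)^D$ and thresholds $U_i$ uniform on $[0,1]$. For $z\in\{0,1\}$, population $z$ is defined by
\begin{align*}
\Phi_k(a)&=\phi_k+z\sum_{j\in T_k}a_ju_j \pmod{2D},\\
r_i(a)&=\max_{k:\,i\in T_k}\operatorname{clip}\Big\{V_k(a)+\tfrac14\Lambda\big(u_i^T\Phi_k(a)/D-a_i\big)\Big\},\\
y_i(a)&=1\big[U_i\le\{a_i+r_i(a)\}/2\big].
\end{align*}
Here $\operatorname{clip}$ truncates to $[0,1]$, and an empty maximum is zero. Only finitely many terms are nonzero, since $\Gamma_k\to\infty$.

Exposing a unit $j\ne i$ affects only terms with $j\in T_k$. In those terms it raises $V_k$ by $\eta$ and changes $\Lambda/4$ by at most $\eta/2$. So $y_i$ is nondecreasing in $a_j$. It is also nondecreasing in $a_i$, because $r_i\in[0,1]$. Both populations therefore have monotone spillovers.

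\textbf{II) The data agree.} Given $(\theta,A)$ and all the $(\Gamma_k,T_k)$, the vectors $\Phi_k(A)$ are iid uniform in both populations. Couple the populations so that these vectors and the $U_i$ coincide. The observed outcomes then coincide too.

Write $V_k=V_k(A)$ and $t_{ki}=\Lambda(u_i^T\Phi_k(A)/D)$. Condition on the data and on everything in the construction except the $U_i$. In population $z$, an exposed case $i$ has $C_i=1$ with probability
\begin{equation}\label{eq:gamma}
\gamma_i^z=1-\frac{r_i(A^{i\to0})}{1+r_i(A)}
=1-\frac{\max_{k:\,i\in T_k}\operatorname{clip}\{V_k-\eta+(-1)^zt_{ki}/4\}}{1+\max_{k:\,i\in T_k}\operatorname{clip}\{V_k-t_{ki}/4\}} .
\end{equation}
The sign $(-1)^z$ arises because removing the exposure of $i\in T_k$ lowers $u_i^T\Phi_k/D$ by exactly $z$. Call group $k$ \emph{active} if $V_k>-1/4$. Only active groups contribute to \eqref{eq:gamma}.

\textbf{III) The probabilities of causation differ.} Let $N=\sum_iA_i$ and $\zeta=Z^{N-n/2}$. Given $(\theta,A)$, the pairs $(V_k,T_k)$ form a Poisson process. For a family of sets $\mathcal T$, the expected number of points with $V_k>v$ and $T_k\in\mathcal T$ is
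\[
\frac{e^{-v}}{\rho Z^{n/2}}\,\E\big[e^{\eta S_1(A)}1\{T_1\in\mathcal T\}\mid A\big].
\]
This equals $e^{-v}\zeta/\rho$ when $\mathcal T$ contains all sets. It equals $e^{-v}\mu$, with $\mu=\zeta e^\eta/Z$, when $\mathcal T$ consists of the sets containing a given exposed unit.

We have $0\le\log Z\le2\rho\eta=2/n_\tau$. So on the event \eqref{eq:window} with $b=n$, we have $1\le\mu\le e^3$. The probability that an exposed unit $i$ lies in exactly one active group $k$, and that this group has $V_k\in(1/2,3/4]$, is then
\[
\mu(e^{-1/2}-e^{-3/4})\exp(-\mu e^{1/4})\ge c .
\]
When this happens, the terms for group $k$ in \eqref{eq:gamma} are not clipped, so $|\gamma_i^1-\gamma_i^0|\ge|t_{ki}|/4$.

Independently of the groups and scores, $u_i^T\Phi_k(A)$ is uniform modulo $2D$, so $\E t_{ki}^2\ge1/3$. Given the groups, scores and phases, an exposed unit is a case with probability at least $1/2$. On the event \eqref{eq:window} at least half the units are exposed. Hence, for an absolute constant $c_1>0$,
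\begin{equation}\label{eq:sep}
\E W\ge c_1,\qquad\text{where}\quad W=\frac1n\sum_iA_iY_i(\gamma_i^1-\gamma_i^0)^2 .
\end{equation}

\textbf{IV) A small class contains both.} Put $\delta=c_1/8$. By Chebyshev's inequality there is an absolute constant $K_1$ with $P(\zeta>K_1)\le\delta/4$. Given $A$, the expected number of active groups is $e^{1/4}\zeta/\rho$. Group $k$ is active exactly when $\Gamma_k<e^{1/4+\eta S_k(A)}/(\rho Z^{n/2})$. Therefore
\[
\E\Big(\sum_{k\text{ active}}\Gamma_k\Bigm|A\Big)
=\frac{e^{1/2}\zeta^2}{2\rho^2}\Big(\frac{1-\rho+\rho e^{2\eta}}{Z^2}\Big)^N
\le\frac{\zeta^2}{\rho^2}\,e^{2n\rho\eta^2}.
\]
The inequality uses $1-\rho+\rho e^{2\eta}-Z^2=\rho(1-\rho)(e^\eta-1)^2\le2\rho\eta^2$.

Apply Markov's inequality to the number of active groups, to the sum just bounded, and to the number of arrivals before a fixed time. This yields an absolute constant $K_2\ge1$ for which the following holds with probability at least $1-\delta$: there are at most $m=\lceil K_2/\rho\rceil$ active groups, and all have index at most $k_0=\lceil K_2\rho^{-2}e^{2n\rho\eta^2}\rceil$. Call this event $\mathcal E$.

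Now define $\G$, which depends only on the sequence $(\Gamma_k,T_k)$. A member is specified by
\begin{itemize}
\item a value $z\in\{0,1\}$ and a list of at most $m$ indices $k\le k_0$;
\item for each listed $k$, values $S_k\in\{0,\dots,n\}$ and $\Phi_k\in(\mathbb Z/2D\mathbb Z)^D$.
\end{itemize}
Its value at unit $i$ is the right side of \eqref{eq:gamma}, computed from these values with maxima over the listed groups. This value lies in $[0,1]$. On $\mathcal E$, each of $\gamma^0$ and $\gamma^1$ agrees with a member of $\G$ on the exposed units. Moreover,
\begin{align*}
\log|\G|&\le\log2+m\log\{1+k_0(n+1)(2D)^D\}\\
&\le C\rho^{-1}(n\rho\eta^2+\eta^{-2}\log^2n)
=C\Big(n\eta^2+\frac{n_\tau\log^2n}{\eta}\Big)=2Cn\eta^2 .
\end{align*}

\textbf{V) Conclusion.} By \eqref{eq:sep}, $\E W/4-P(\mathcal E^c)\ge c_1/8$. Fix a realization of the sequence $(\Gamma_k,T_k)$ for which the same inequality holds conditionally. This fixes $\G$, and expectations below are conditional on that realization.

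In population $z$, $\gamma_i^z$ is the conditional mean of $C_i$ for an exposed case. Also $\min_\G R\le R(\gamma^z)+1_{\mathcal E^c}$. So any estimator satisfies
\[
\E\Big\{R(\tilde g)-\min_\G R\Big\}\ge\E\,\frac1n\sum_iA_iY_i\{\tilde g(X_i)-\gamma_i^z\}^2-P(\mathcal E^c).
\]
Under the coupling of step II, $\tilde g$ is the same in both populations. Average over $z$ and use $\{(x-\gamma_i^0)^2+(x-\gamma_i^1)^2\}/2\ge(\gamma_i^1-\gamma_i^0)^2/4$. The average regret is at least $\E W/4-P(\mathcal E^c)\ge c_1/8$. \qed

\end{document}
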